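# Exact reductions between rational exponents in $l_p$-norm optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glineur approximated geometric optimization by $l_p$-norm optimization problems with a growing exponent $\alpha$. We ask when an exponent $\alpha$ can be replaced *exactly* by another exponent $p$, using auxiliary variables, and we answer this question for rational exponents. For $1\le u\le 2$, the constraint $|u|^\alpha\le t$ can be rewritten if and only if the numerator of $\alpha$ contains at least as many factors 2 as that of $p$. For $|u|\le1$, the additional condition is $\alpha=2^jp^k$ with integers $j,k\ge0$. For unrestricted $u$, the condition is $\alpha=p^k$. The $l_\alpha$-balls of dimension at least two, which define Glineur's approximations, can be rewritten if and only if $\alpha=2^jp^k$. Our main tool is a criterion, in terms of sums of powers of rational functions, for representing a convex semialgebraic set near a nonsingular boundary point of positive curvature.

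**Keywords.** $l_p$-norm optimization, geometric optimization, extended formulation, sums of even powers.

**Contents**

1. Introduction
2. Representing a curved boundary
3. Comparing exponents
4. Concluding remarks

## 1 Introduction

An $l_p$-norm optimization problem [Ter85] maximizes a linear function of a vector $z$ under finitely many constraints

$$\sum_{i\in I_k}\frac1{p_i}|u_i(z)|^{p_i}\le w_k(z), \tag{$Pl_p$}$$

where $u_i$ and $w_k$ are affine and $p_i>1$. When all exponents equal 2, these are the convex quadratic constraints. A geometric optimization problem has constraints $\sum_{i\in I_k}e^{-v_i(z)}\le1$ with $v_i$ affine, which Glineur [Gli00] approximated by

$$\sum_{i\in I_k}\Big|1-\frac{v_i(z)}\alpha\Big|^\alpha\le1-\frac{|I_k|}\alpha . \tag{$PG_\alpha$}$$

Each member of this family uses a different exponent. Do these exponents really have different modelling powers? For instance, which problems $(PG_\alpha)$ are convex quadratically constrained problems in disguise?

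Throughout, $\alpha>1$ is rational and $P$ is a nonempty set of rational numbers greater than 1. A set is *$P$-representable* if it is an affine image $\pi(Z)$ of a set

$$Z=\{z:\ |u_i(z)|^{p_i}\le w_i(z)\ \ \forall i\}, \tag{1.1}$$

with finitely many affine $u_i,w_i$ and exponents $p_i\in P$. These are exactly the sets that $(Pl_p)$ describes with exponents in $P$ and auxiliary variables. They are semialgebraic, include the polyhedra, and are preserved by finite intersections and sums and by affine images and preimages.

Let $\langle P\rangle$ be the set of finite products of elements of $P$, including 1. For $p=a/b$ in lowest terms, let $N(p)$ be the largest power of two dividing $a$, and put $N(P)=\min_{p\in P}N(p)$. Let

$$\mathcal E_\alpha(J)=\{(u,t):u\in J,\ |u|^\alpha\le t\},\qquad \mathcal B^n_\alpha=\{u\in\mathbb R^n:\|u\|_\alpha\le1\}.$$

We prove the following classification, in which $n\ge2$ and $0<\delta<n^{-1/\alpha}$.

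| Set | $P$-representable if and only if |
|---|---|
| $\mathcal E_\alpha(\mathbb R)$ | $\alpha\in\langle P\rangle$ |
| $\mathcal E_\alpha([-1,1])$ | $\alpha\in\langle P\cup\{2\}\rangle$ and $N(P)\le N(\alpha)$ |
| $\mathcal E_\alpha([1,2])$ | $N(P)\le N(\alpha)$ |
| $\mathcal B^n_\alpha$ | $\alpha\in\langle P\cup\{2\}\rangle$ |
| $\mathcal B^n_\alpha\cap[\delta,1]^n$ | $N(P)=1$ or $N(\alpha)\ge2$ |

Thus no arc of $t=u^3$, $u>0$, can be modelled with convex quadratic constraints, however short it is. An arc of a parabola can be modelled with exponent 3 or 6, but not with exponent 4. Exponent 4 models $u^8$ on every bounded interval, but not on the whole line.

The closest earlier results concern second-order cone optimization, where these distinctions disappear. Every rational power is second-order cone representable [BTN01], and the size of such representations is studied in [BM23]. Scheiderer proved second-order cone representability for all closed convex semialgebraic plane sets [Sch21]. Sharpening a theorem of Helton and Nie [HN09], he also proved it for convex bodies with Nash boundary of positive curvature [Sch25]. We strengthen the latter theorem: any single exponent with an odd numerator already represents all those bodies (Corollary 2.7). Projections of one convex quadratic inequality combined with linear ones are studied in [DP19]. We know of no published comparison of the kind given in the table.

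Section 2 proves a criterion for representability near a curved boundary point, valid in every dimension. Section 3 derives the table and applies it to $(PG_\alpha)$. Section 4 lists what we leave untreated.

## 2 Representing a curved boundary

### 2.1 A criterion using sums of powers

Let $K\subset\mathbb R^d$, $d\ge2$, be closed and convex with nonempty interior. We say that $K$ is $P$-representable *near* $y_0$ if it coincides with a $P$-representable set on a neighbourhood of $y_0$. At a smooth boundary point $y$ with outer unit normal $n_y$, put $\ell_y(x)=n_y^T(y-x)$.

A point $y_0\in\partial K$ is *round* if, near $y_0$ and in suitable affine coordinates, $K$ is the epigraph of a Nash (analytic and semialgebraic) function with positive definite Hessian. We write $\Gamma$ for a small connected semialgebraic neighbourhood of $y_0$ in $\partial K$. Let $F$ be the field generated over $\mathbb R$ by the coordinate functions $x_1,\dots,x_d$ on $\Gamma$.

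A round point $y_0$ is *simple* if there is a finite tuple $\psi$ of Nash functions on $\Gamma$, integral over $\mathbb R[x]$, such that the Zariski closure of the graph of $\psi$ has exactly one real point above $y_0$ and is nonsingular there. The main case is that of the empty tuple: a round point is simple whenever the Zariski closure of $\Gamma$ is nonsingular at it.

**Theorem 2.1** *Let $y_0$ be a round point of $K$ and let $N=N(P)$.*

*(i) If $N=1$, then $K$ is $P$-representable near $y_0$.*

*(ii) If $N\ge2$ and $K$ is $P$-representable near $y_0$, then*

$$\ell_y+c\ \text{ is a sum of $N$-th powers in $F$, for all $c>0$ and all $y\in\partial K$ near $y_0$.} \tag{$*$}$$

*(iii) If $N\ge2$, $y_0$ is simple and $(*)$ holds, even with $F(\psi)$ in place of $F$, then $K$ is $P$-representable near $y_0$.*

Besides standard real algebraic geometry [BCR98] and resolution of singularities [Hir64], we use three published results.

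A valuation is *real* if its residue field is formally real. Such a valuation is trivial on $\mathbb R$, and its value on a sum of squares is the least value of the summands. Let $o$ be a nonsingular point of a compact real algebraic set $X$. We call a function on $X$ a *well* if it is nonnegative, vanishes only at $o$, and has positive definite Hessian there.

♦ **(B)** A nonzero element of a formally real field is a sum of $2k$-th powers if and only if it is a sum of squares and, for every real valuation, its value is divisible by $2k$ in the value group (Becker [Bec82]). In $\mathbb R(s)$, this means that it is nonnegative and that its order at every point of $\mathbb R\cup\{\infty\}$ is divisible by $2k$.

♦ **(S)** A polynomial that is positive on $X$, or is a well on $X$, agrees on $X$ with a sum of squares of polynomials (Schmüdgen [Schm91] and Marshall [Mar08, Theorem 9.5.3]; see also [Nie14, Theorem 2.4]).

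♦ **(R)** If $f$ is a positive definite form of degree $2k$, then $|z|^{2r}f(z)$ is a sum of $(2k+2r)$-th powers of linear forms for all large $r$ (Reznick [Rez95]). For $f=1$ this holds for every $r$ (Hilbert's identity).

It follows from (R) that, for even $a$, a polynomial $T$ that is positive on an algebraic subset $X$ of the unit sphere is a sum of $a$-th powers of polynomials on $X$. Indeed, homogenize $T$ and the equations of $X$, including that of the sphere, with a variable $z_0$. Add to $T$ a large multiple of the sum of the squared equations, after bringing all terms to the same even degree with powers of $z_0^2+|z|^2$. The result is positive definite. Apply (R) with $a\mid 2k+2r$ and put $z_0=1$.

### 2.2 Factorization and gluing

For $p=a/b$ in lowest terms, let $\varphi(u)=|u|^p$ and define

$$B_p(u,v)=\varphi(u)-\varphi(v)-\varphi'(v)(u-v),\qquad D_p(s,r)=s^a-r^a-p\,r^{a-b}(s^b-r^b).$$

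We have $B_p(u,v)\ge0$, with equality only for $u=v$. Moreover $D_p(s,r)=B_p(s^b,r^b)$ for $s,r>0$, and for all real $s,r$ when $a$ is even.

The first lemma adapts the factorization principle for lifts [GPT13].

**Lemma 2.2** *Let $\partial K$ be of class $C^1$ near $y_0$ and let $p\in P$. Suppose that there are finitely many functions $u_i$ and $\lambda_i\ge0$ with*

$$\ell_y(x)=\sum_i\lambda_i(y)\,B_p\big(u_i(x),u_i(y)\big) \tag{2.1}$$

*for all $x,y$ in a neighbourhood $\Gamma$ of $y_0$ in $\partial K$. Then $K$ is $P$-representable near $y_0$.*

*Proof.* Take the affine hull of the points $(x,(u_i(x))_i,(|u_i(x)|^p)_i)$, $x\in\Gamma$. Let $Z$ consist of its points $(x,u,w)$ with $|u_i|^p\le w_i$ for all $i$. For fixed $y$, equation (2.1) gives the affine relation

$$\ell_y(x)=\sum_i\lambda_i(y)\big[w_i-\varphi(u_i(y))-\varphi'(u_i(y))(u_i-u_i(y))\big]$$

on that hull, and the brackets are nonnegative on $Z$. So the projection $S$ of $Z$ on the $x$-space contains $\Gamma$ and satisfies $\ell_y\ge0$ for all $y\in\Gamma$. Hence $S-\mathbb R_+n_{y_0}$ coincides with $K$ near $y_0$. ∎

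**Lemma 2.3** *Let $K$ be strictly convex with $C^1$ boundary. Let $Q$ be a polyhedron meeting the interior of $K$, with $\partial K\cap Q$ compact. If $K$ is $P$-representable near each point of $\partial K\cap Q$, then $K\cap Q$ is $P$-representable.*

*Proof.* For $y\in\partial K\cap Q$, the intersection $K_y$ of $K$ with a small cube around $y$ is representable. By strict convexity, there is a polyhedral cone $C_y$, with $n_y$ in its interior, such that each linear form $n\in C_y$ attains its maximum over $K$ in $K_y$. With $C_y^\circ$ the polar cone, the set

$$K_y+C_y^\circ=\{x:\ n^Tx\le\max_{x'\in K}n^Tx'\ \ \forall n\in C_y\}$$

is representable and contains $K$. Finitely many of the cones $C_y$ contain all normals at points of $\partial K\cap Q$. The corresponding sets, intersected with $Q$, give $K\cap Q$. Indeed, if $x\in Q\setminus K$, a segment from $x$ to $Q\cap\operatorname{int}K$ crosses $\partial K\cap Q$ at a point $y'$ with $\ell_{y'}(x)<0$. ∎

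### 2.3 An obstruction for even numerators

**Lemma 2.4** *Let $s_i$ be finitely many elements of a formally real extension of $\mathbb R$. Let the $p_i$ have even numerators $a_i$, let $r_i\in\mathbb R$ and let $c,\lambda_i>0$. Then $f=c+\sum_i\lambda_iD_{p_i}(s_i,r_i)$ is a sum of squares, and every real valuation satisfies*

$$v(f)=v\Big(1+\sum_is_i^{a_i}\Big)=\min\big(0,\min_ia_iv(s_i)\big).$$

*Proof.* Nonnegative polynomials in one variable are sums of squares. For $c'>0$, the polynomials $c'+D_{p_i}(s,r_i)$ and $1+s^{a_i}$ are positive and have the same degree. Hence each of $f$ and $1+\sum_i s_i^{a_i}$ is a positive multiple of the other plus a sum of squares. ∎

*Proof of Theorem 2.1 (ii).* Let $K$ coincide near $y_0$ with $\pi(Z)$, where $Z$ is as in (1.1). Each $p_i=a_i/b_i$ has $N\mid a_i$ and $b_i$ odd.

*Step 1: multipliers.* Restrict $z$ to the affine hull of $Z$. A constraint that is tight at an interior point of $Z$ is tight on all of $Z$. Its function $u_i$ is then constant, so it holds identically and can be deleted. Slater's condition therefore holds.

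Each $y\in\Gamma$ minimizes $\ell_y$ over $\pi(Z)$. Choose semialgebraically a point $z_y\in Z$ above $y$ and Lagrange multipliers $\lambda_i(y)\ge0$. The Lagrangian has zero value and zero gradient at $z_y$, so for all $z$

$$\ell_y(\pi z)+\sum_i\lambda_i(y)\big(|u_i(z)|^{p_i}-w_i(z)\big)=\sum_i\lambda_i(y)B_{p_i}\big(u_i(z),u_i(z_y)\big).$$

Let $s_i(y)$ be the real $b_i$-th root of $u_i(z_y)$. A dense part of $\Gamma$ is covered by connected open sets $\Gamma'$ on which the $s_i$ are Nash and $J=\{i:\lambda_i(y)>0\}$ is constant. Putting $z=z_x$ and using complementary slackness gives

$$\ell_y(x)=\sum_{i\in J}\lambda_i(y)D_{p_i}\big(s_i(x),s_i(y)\big)\qquad(x,y\in\Gamma'). \tag{2.2}$$

*Step 2: the finite extension $F'=F(s_i:i\in J)$ has odd degree over $F$.* Choose a primitive element $s=\sum_i c_is_i$ with $c_i\in\mathbb R$. Let $m\in F[T]$ be its monic minimal polynomial, and write $s_i=q_i(s)$ with $q_i\in F[T]$. Fix $y\in\Gamma'$ at which all coefficients of $m$ and of the $q_i$ are regular and the discriminant of $m$ is nonzero. The polynomials

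$$\ell_y-\sum_{i\in J}\lambda_i(y)D_{p_i}\big(q_i(T),s_i(y)\big)\qquad\text{and}\qquad T-\sum_{i\in J} c_iq_i(T)$$

are divisible by $m$. Since $m$ is monic, this remains true after evaluating all coefficients at $y$.

Let $t$ be a real root of the evaluated $m$. As $\ell_y(y)=0$, the first polynomial forces $q_i(t)=s_i(y)$ for all $i\in J$. The second then gives $t=s(y)$. So the evaluated $m$ has exactly one real root, and that root is simple. Its degree is therefore odd.

*Step 3: descent.* Let $y\in\Gamma'$, $c>0$ and $f=\ell_y+c$. By (2.2) and Lemma 2.4, $f$ is a sum of squares in $F'$. Every ordering of $F$ extends to an extension of odd degree, so $f$ is a sum of squares in $F$.

Let $v$ be a real valuation of $F$. In residue characteristic zero, $[F':F]$ is the sum, over the extensions of $v$, of the ramification index times the residue degree [EP05]. So some extension has odd ramification index $e$ and odd residue degree, and that extension is real. Lemma 2.4 shows that $e\,v(f)$ is divisible by $N$ in the value group of $v$. As $N$ is a power of two, so is $v(f)$. By (B), $f$ is a sum of $N$-th powers in $F$.

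Finally, positive curvature makes $\{t\ell_y+c:\ t,c>0,\ y\in\Gamma\}$ an open set of affine functions. The affine functions that are sums of $N$-th powers form a convex cone, and we have shown that its closure contains this open set. Hence the cone itself contains it. ∎

### 2.4 A construction for all rational exponents

Fix $p=a/b\in P$ with $N(p)=N(P)$, and abbreviate $\ell=\ell_{y_0}$. We prove (i) and (iii) by producing a factorization (2.1). Put

$$\Phi(\sigma)=D_p(1+\sigma,1)=\sum_{j=2}^a\frac aj\left[\binom{a-1}{j-1}-\binom{b-1}{j-1}\right]\sigma^j .$$

All these coefficients are positive. Let $\Psi(t)$ be the mean of $\Phi(\sigma)$ for a centred normal variable $\sigma$ of variance $t$. It is a polynomial of degree $\lfloor a/2\rfloor$ with $\Psi(0)=0$.

**Lemma 2.5** *Let $U$ be a space of functions spanned by $\sigma_1,\dots,\sigma_M$, and let $E=\sum_j\sigma_j^2$. Let $C$ be the convex cone generated by the $\Phi(\sigma)$, $\sigma\in U$. The span of $C$ contains all products of between $2$ and $a$ elements of $U$. Moreover, every function*

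$$\varepsilon\Psi(E)+\sum_i\tau_i^2+\sum_j\rho_j^a\qquad(\varepsilon>0,\ \tau_i,\rho_j\in U) \tag{2.3}$$

*lies in the relative interior of $C$.*

*Proof.* Expanding $\Phi(t\sigma)$ in powers of $t$ shows that the span contains $\sigma^2,\dots,\sigma^a$, and polarization gives the products. Letting $t\to0$ and $t\to+\infty$ shows that $\sigma^2$ and $\sigma^a$ lie in the closure of $C$.

It remains to show that $\Psi(E)$ is in the relative interior. It is the mean of $\Phi(\sum_j\gamma_j\sigma_j)$ for independent standard normal $\gamma_j$. If $L$ is a nonzero linear form on the span and is nonnegative on $C$, then $L(\Phi(\sum_j\gamma_j\sigma_j))$ is a nonzero nonnegative polynomial in $\gamma$. Hence $L(\Psi(E))>0$. ∎

The next lemma turns an identity for the single tangent $\ell$ into a factorization of all nearby tangents.

**Lemma 2.6** *Let $X$ be an algebraic subset of a unit sphere, with coordinates $\xi$. Identify $\Gamma$ analytically with a neighbourhood of a nonsingular point $o\in X$, where $o$ corresponds to $y_0$. Let $g=(g_1,\dots,g_r)$, $r\ge0$, be rational functions that are regular and vanish at $o$. Put $E=|\xi-o|^2+|g|^2$. Let $\mathcal U$ be the space of polynomials in $(\xi,g)$ that have degree at most $1$ in $g$ and vanish at $o$.*

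*Suppose that each $x_i$ is a polynomial in $(\xi,g)$ of degree at most $a$ in $g$, and that $\ell$ has the form (2.3) with $\tau_i,\rho_j\in\mathcal U$. Then a factorization (2.1) holds near $y_0$.*

*Proof.* Take $k$ large, and let $U$ consist of the elements of $\mathcal U$ of degree at most $k$ in $\xi$. On $X$,

$$E=\Big(\frac{1+|\xi|^2}2\Big)^{k-1}|\xi-o|^2+\Big(\frac{1+|\xi|^2}2\Big)^k|g|^2 .$$

Expanding shows that $E$ is the sum of the squares of a spanning set of $U$. By Lemma 2.5, $\ell$ lies in the relative interior of $C$.

Let $W$ be the space of functions on $\Gamma$ given by polynomials of degree at most $ak$ in $\xi$ and at most $a$ in $g$. Let $W_y$ be the subspace of those with zero value and zero differential at $y$. Since $W$ contains $1,x_1,\dots,x_d$, every $W_y$ has codimension $d$.

We claim that $C$ spans $W_{y_0}$. Clearly $C\subset W_{y_0}$. Near $(o,0)$, the graph of $g$ over $X$ is defined by equations with independent gradients, of degree at most $1$ in $g$ and at most $k$ in $\xi$. Subtracting a real linear combination of them, we can write any element of $W_{y_0}$ using only monomials in $(\xi-o,g)$ of total degree at least 2. Deal the factors of such a monomial cyclically into $a$ piles, starting with the factors $g_i$. This writes it as a product of between 2 and $a$ elements of $U$, which proves the claim.

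We can therefore write $\ell=\sum_i\lambda_i\Phi(\sigma_i)$, where all $\lambda_i>0$ and some of the $\Phi(\sigma_i)$ form a basis of $W_{y_0}$. The function $D_p(1+\sigma_i,1+\sigma_i(y))$ lies in $W_y$, depends continuously on $y$, and equals $\Phi(\sigma_i)$ for $y=y_0$. For $y$ near $y_0$, the same indices thus give a basis of $W_y$.

Keep the other coefficients fixed, and expand what remains of $\ell_y\in W_y$ in this basis. By continuity, the coefficients stay positive. This is (2.1) with $u_i=(1+\sigma_i)^b$. ∎

*Proof of Theorem 2.1 (i).* Here $a$ is odd. By the Artin–Mazur theorem [BCR98, Section 8.4], $\Gamma$ is Nash diffeomorphic to an open subset of a nonsingular real algebraic set $Y$ on which the $x_i$ are polynomials. Translate $Y$ so that $y_0$ corresponds to the origin. Let

$$X=\{(\phi,t):\ \phi\in Y,\ |\phi|^2+t^2=1\},\qquad o=(0,1),\qquad r=0.$$

For small $\varepsilon>0$, the function $\ell-\varepsilon\Psi(E)$ has a nondegenerate local minimum of value 0 at $o$. So $\ell-\varepsilon\Psi(E)+ME^a$ is a well for large $M$. By (S) it is a sum of squares $\sum_i\tau_i^2$, and each $\tau_i$ vanishes at $o$. Since $-ME^a=(-M^{1/a}E)^a$, the function $\ell$ has the form (2.3). Lemmas 2.6 and 2.2 conclude. ∎

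*Proof of Theorem 2.1 (iii).* Now $a=Nm$ with $m$ odd. The real points of the Zariski closure of $\Gamma$ may be unbounded, and the functions $g_i$ will match the growth of $\ell$ there.

*Step 1: a compact model.* Append $(1+\ell)^{1/m}$ to $\psi$. As $m$ is odd, the Zariski closure of the graph of $\psi$ still has a single real point above $y_0$, and is nonsingular there. Take its closure in the product of $\mathbb P^d$ with a projective space for $\psi$.

By [Hir64], there is a nonsingular projective variety $Y$ over $\mathbb R$ with a birational morphism onto this closure, which is an isomorphism near that point. We may also require the preimage of the hyperplane at infinity of $\mathbb P^d$ to have nonsingular irreducible components. Let $X=Y(\mathbb R)$, and let $o\in X$ be the distinguished point. By integrality, $\psi$ is finite wherever $x$ is, so $o$ is the only point of $X$ with $x=y_0$.

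Nonempty Zariski open subsets are dense in $X$ for the Euclidean topology. Hence $(*)$ implies that $x$, wherever it is finite on $X$, lies in the convex set

$$K'=\{x:\ \ell_y(x)\ge0\ \ \forall y\in\Gamma\}.$$

This set coincides with $K$ near $y_0$. By convexity, $\ell$ vanishes on $K'$ only at $y_0$, and $|x|/(1+\ell)$ is bounded on $K'$. So the image of $X$ in $\mathbb P^d$ avoids the hyperplane $1+\ell=0$. Consequently $\theta=1/(1+\ell)$ and the $\theta x_i$ are regular on $X$, and $\theta\ell$ is a well.

*Step 2: an $a$-th root of the growth.* Let $H$ be a component of the zero divisor of $\theta$ that has a real point. As $H$ is nonsingular, $\operatorname{ord}_H$ is a real valuation. The function $1+\ell$ is both a sum of $N$-th powers and an $m$-th power, so $a$ divides $\operatorname{ord}_H\theta$. Define the divisor $A=\sum_H(\operatorname{ord}_H\theta/a)H$, summing over these components.

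Choose an affine open set $Y_0\supset X$, for instance by removing a quadric without real points. Let $1,g_1,\dots,g_r$ generate the sections of $\mathcal O(A)$ over $Y_0$. The $g_i$ are regular at $o$, and we may assume that they vanish there. Put $G=1+|g|^2$ and $\gamma=G^{-a/2}$.

If $h$ is a local equation of $A$ at a point of $X$, then $h^2G$ and $\theta/h^a$ are regular and nonzero at that point. Hence $1/G$ is regular on $X$, and $\gamma/\theta$ is regular and positive. In particular, the $\gamma x_i$ are regular and $\gamma\ell$ is a well.

*Step 3: the identity (2.3).* Let $\phi$ be affine coordinates on $Y_0$ vanishing at $o$, and put $\omega=1/(\gamma+|\phi|^a)$. The regular functions $\phi_j$, $1/G$, $\gamma x_i$ and $\omega$ embed $X$ as a compact algebraic set. By (S), a large constant minus the sum of their squares is a sum of squares of polynomials in them. Add these polynomials as further coordinates and rescale. This embeds $X$ in a unit sphere, in such a way that all the listed functions are polynomials in the coordinates $\xi$.

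Then $x_i=(\gamma x_i)G^{a/2}$ has degree at most $a$ in $g$. With $E$ as in Lemma 2.6, the function $E/G=1+(|\xi-o|^2-1)/G$ is a polynomial in $\xi$. Hence so is $\gamma\Psi(E)$, which vanishes to second order at $o$. For small $\varepsilon>0$, the polynomial $\Lambda=\gamma(\ell-\varepsilon\Psi(E))$ is therefore a well. For small $\eta>0$, the polynomials

$$S=\omega\Lambda-\eta|\phi|^a\qquad\text{and}\qquad T=\omega\Lambda+\eta\gamma$$

are respectively a well and positive on $X$. Since $\gamma S+|\phi|^aT=\Lambda$, we obtain

$$\ell=\varepsilon\Psi(E)+S+(|\phi|^2G)^{a/2}\,T .$$

By (S), $S$ is a sum of squares of elements of $\mathcal U$. Next, $|\phi|^2G$ is the sum of the squares of the elements $\phi_j$ and $\phi_jg_i$ of $\mathcal U$. By Hilbert's identity and the consequence of (R) noted above, the last term is a sum of $a$-th powers of elements of $\mathcal U$. Lemmas 2.6 and 2.2 conclude. ∎

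Part (i) and Lemma 2.3 give the announced strengthening of [Sch25, Theorem 1.2].

**Corollary 2.7** *If $p>1$ is rational with odd numerator, every compact convex body whose boundary points are all round is $\{p\}$-representable.*

## 3 Comparing exponents

### 3.1 Terms that stay away from zero

**Theorem 3.1** *Let $J\subset(0,\infty)$ be a compact interval of positive length, let $n\ge2$ and let $0<\delta<n^{-1/\alpha}$.*

*(i) $\mathcal E_\alpha(J)$ is $P$-representable if and only if $N(P)\le N(\alpha)$.*

*(ii) $\mathcal B_\alpha^n\cap[\delta,1]^n$ is $P$-representable if and only if $N(P)=1$ or $N(\alpha)\ge2$.*

*Proof.* By Lemma 2.3 the question is local, and the relevant boundary points are round. Theorem 2.1 (i) settles the case $N(P)=1$. Let $N=N(P)\ge2$, and write $\alpha=a/b$ in lowest terms.

(i) The curve $t^b=u^a$ is nonsingular for $u>0$. We have $F=\mathbb R(s)$ with $u=s^b$ and $t=s^a$. Each $\ell_y$ is a positive multiple of some $D_\alpha(s,r)$, which has degree $a$ and is nonnegative when $a$ is even. By (B), condition $(*)$ holds if and only if $N\mid a$.

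(ii) Put $s_i=x_i^{1/b}$. Then $F(s)$ is the function field of the irreducible nonsingular hypersurface $\sum_i s_i^a=1$. Up to a positive factor,

$$\ell_y=1-\sum_iy_i^{\alpha-1}s_i^b=\frac1\alpha\sum_iD_\alpha\big(s_i,y_i^{1/b}\big).$$

If $a$ is even, then $b$ is odd and $\psi=s$ shows that the points are simple. By Lemma 2.4, $\ell_y+c$ is a sum of squares with $v(\ell_y+c)=v(2)=0$ for every real valuation $v$. So (B) and Theorem 2.1 (iii) apply.

If $a$ is odd, every open piece of the boundary contains a point $y$ with $y_1\ne y_2$, say $y_1>y_2$. Then $\ell_y\to-\infty$ along the real points $s=(T,-(T^a-1)^{1/a},0,\dots,0)$ as $T\to\infty$. Hence $\ell_y+c$ is not a sum of squares, and $(*)$ fails. ∎

For $\alpha=2$, all boundary points are round and nonsingular. The same proof therefore shows that Euclidean balls are $P$-representable for every $P$, and that $\mathcal E_2([-1,1])$ is $P$-representable when $N(P)\le2$.

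### 3.2 An obstruction at zero and at infinity

Powers of two are known to govern error bounds for convex quadratic inequalities [WP94]. The next lemma restricts the exact growth rates in a similar way.

**Lemma 3.2** *Let $S\subset\mathbb R^2$ be $P$-representable with $0\in S$, and put $h(t)=\max\{u:(u,t)\in S\}$. If $h(t)/t^{1/\alpha}$ has a finite positive limit as $t\downarrow0$, then $\alpha\in\langle P\cup\{2\}\rangle$. If it has such a limit as $t\to+\infty$, then $\alpha\in\langle P\rangle$.*

*Proof.* Write $S=\pi(Z)$ with $0\in Z$ and $\pi$ linear. Subtracting tangents at $0$, write the constraints as $\varphi_i(v_i(z))\le m_i(z)$. Here $v_i$ is linear, $m_i$ is affine with $m_i(0)\ge0$, and $\varphi_i(v)=B_{p_i}(u_i(0)+v,u_i(0))$. Up to constant factors, $\varphi_i(v)$ is $|v|^{p_i}$ for $|v|\ge1$ and $|v|^{q_i}$ for $|v|\le1$, where $q_i\in\{2,p_i\}$.

Let $\varepsilon\downarrow0$ and $t=\varepsilon^{\pm1}$, with the upper sign in the first case. Let $\mathcal S$ be the set that should contain $\alpha$, and suppose that it does not. Then $\mathcal T=\pm\mathcal S/\alpha$ contains $\pm1/\alpha$ but neither $0$ nor $\pm1$.

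Choose a semialgebraic curve $z(\varepsilon)\in Z$ above $(h(t),t)$, with Puiseux expansion $\sum_\gamma z_\gamma\varepsilon^\gamma$. Truncate it at an exponent beyond 0 and beyond the leading terms of all nonzero $v_i(z)$, $m_i(z)$ and coordinates of $\pi(z)$. Replace each exponent $\gamma\in\mathcal T$ by $\gamma'=\gamma-\eta|\gamma|$, and keep $\gamma'=\gamma$ otherwise. Call the resulting curve $z'$.

For small $\eta>0$, the exponents stay in the same order. So each of the functions just listed keeps its leading coefficient, or remains identically zero.

Suppose that $v_i(z)\not\equiv0$ has order $\gamma$, and let $\mu$ be the order of $m_i(z)$. Feasibility gives $q\gamma\ge\mu$, where $q=q_i$ if $\gamma>0$ and $q=p_i$ otherwise. We claim that $q\gamma'\ge\mu'$.

♦ If $q\gamma>\mu$, this holds for small $\eta$.

♦ If $q\gamma=\mu$ and $\gamma\in\mathcal T$, then $\mu\in\mathcal T$ and $q\gamma'=\mu'$.

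♦ If $q\gamma=\mu$ and $\gamma\notin\mathcal T$, then $q\gamma'=\mu\ge\mu'$.

Hence there is a constant $C$ with $\varphi_i(v_i(z'))\le Cm_i(z')$ for all $i$ and all small $\varepsilon$. Since $p_i,q_i>1$, some $c\in(0,1)$ satisfies $\varphi_i(cv)\le(c/C)\varphi_i(v)$ for all $v$ and $i$. Also $m_i(cz')\ge c\,m_i(z')$, so $cz'\in Z$.

But $\pi(cz')=(u,ct)$, where $u>0$ has order $(\pm1-\eta)/\alpha$. Thus $u>h(ct)$ for small $\varepsilon$, a contradiction. ∎

### 3.3 Terms that may vanish

We now show that there are no further obstructions. Repeated squaring does not suffice, because no arc of a parabola is available when $N(P)\ge4$.

In the next two lemmas, $p=a/b$ has an even numerator. For a function $g$ of a real variable $x$, put $\Delta_yg=g(x)-g(y)-g'(y)(x-y)$. We say that $g$ *factors* if $\Delta_yg$ equals the right-hand side of (2.1) for $x,y$ near 0. We use the chain rule

$$\Delta_y|u|^p=B_p\big(u(x),u(y)\big)+\varphi'(u(y))\,\Delta_yu . \tag{3.1}$$

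The *degree* of a rational function is the order of its pole at infinity.

**Lemma 3.3** *Let $x=\xi+\xi^m$ with $m$ odd. Let $g\in\mathbb R(\xi)$ have no real pole and be positive for $\xi\ne0$. Suppose that it has order $2^h$ at $0$ and degree $ra>m$, for integers $h,r\ge1$. Then $g$, as a function of $x$, factors.*

*Proof.* Let first $h=1$. The origin is a round point of the local epigraph of $g$, and $\psi=\xi$ shows that it is simple. For small $y$, the function $\Delta_yg+c$ is positive on $\mathbb R$. Near 0 this follows from convexity, and elsewhere it holds because $g/(1+|x|)$ is bounded away from zero. Its degree is $ra$, so by (B) it is a sum of $a$-th powers in $\mathbb R(\xi)$. The proof of Theorem 2.1 (iii), with $P=\{p\}$, provides the factorization.

Now let $h\ge2$ and $n=2^{h-1}$. Let $\mathcal U$ be the space of rational functions with no real pole, order at least $n$ at 0, and degree at most $r$. We first show that

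$$g=\sum_i\lambda_i\Phi(\sigma_i)\qquad\text{with }\lambda_i>0,\ \sigma_i\in\mathcal U . \tag{3.2}$$

Put $E=\xi^{2n}(1+\xi^2)^{r-n}$, $\gamma=1/(1+E^{a/2})$ and $\Lambda=\gamma(g-\varepsilon\Psi(E))$. For small $\varepsilon>0$, the function $\Lambda$ is finite and positive on $\mathbb R\cup\{\infty\}$, except for a zero of order $2n$ at 0. We have

$$g=\varepsilon\Psi(E)+(\Lambda-\eta\gamma E^{a/2})+E^{a/2}(\Lambda+\eta\gamma).$$

For small $\eta>0$, the second term is nonnegative, hence a sum of squares. The third is a sum of $a$-th powers by (B). Even powers cannot cancel, so the functions raised to these powers lie in $\mathcal U$.

They all belong to one space $U=\xi^nQ^{-1}\mathbb R[\xi]_{\le k}$, where $Q$ is a positive polynomial divisible by $(1+\xi^2)^n$ and $k=\deg Q+r-n$. The polynomial $Q^2E/\xi^{2n}$ is positive of degree $2k$, so it is a sum of squares plus a small positive multiple of $\sum_{i=0}^k\xi^{2i}$. Thus $E$ is the sum of the squares of a spanning set of $U$, and Lemma 2.5 gives (3.2).

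Put $u_i=(1+\sigma_i)^b=1+\beta_ix^n+\cdots$, so that $\Phi(\sigma_i)=|u_i|^p-1-p(u_i-1)$. By (3.1),

$$\Delta_yg=\sum_i\lambda_iB_p\big(u_i(x),u_i(y)\big)+y^n\Delta_yk_y,\qquad k_y=p\sum_i\lambda_i\,\frac{u_i(y)^{p-1}-1}{y^n}\,(u_i-1).$$

The function $k_y$ depends continuously on $y$, also at $y=0$. The coefficient of $x^n$ in $k_0$ is $p(p-1)\sum_i\lambda_i\beta_i^2$. It is positive, being twice the coefficient of $x^{2n}$ in $g$.

For small $y$, the function $k_y$ thus lies in the convex hull of finitely many fixed functions $k\in\operatorname{span}(u_i-1)$ whose coefficient of $x^n$ is positive. They have degree at most $rb<ra$. For large $M$, each $k+Mg$ therefore satisfies the hypotheses with $h-1$, and factors by induction. Since $n$ is even, the identity

$$(1+My^n)\Delta_yg=\sum_i\lambda_iB_p\big(u_i(x),u_i(y)\big)+y^n\Delta_y(k_y+Mg)$$

shows that $g$ factors. ∎

**Lemma 3.4** *For $n=2^j$ with $j\ge1$, the function $|x|^{np}$ factors.*

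*Proof.* We write $|x|^{np}$ in two ways, and combine them so that the troublesome growth $x^n$ cancels at infinity.

Put $\rho_i(\theta)=c\cos(\theta-2\pi i/(a+1))$ for $i=0,\dots,a$. Averaging over $a+1$ equally spaced angles is exact for trigonometric polynomials of degree $a$. So we can choose $c>0$ with $\sum_i\rho_i^a\equiv1$.

By Hölder's inequality, the analytic function $\kappa_0(\theta)=\sum_i\rho_i(0)^{a-b}\rho_i(\theta)^b$ attains its minimum $-1$ on $[0,\pi]$ only at $\pi$. We can therefore fix $\theta_*<\pi$, close to $\pi$, such that

$$\kappa_0(\theta_*)<0,\qquad\kappa_0'(\theta_*)<0,\qquad\kappa_0>\kappa_0(\theta_*)\ \text{ on }[0,\theta_*). \tag{3.3}$$

Let $x=\xi+\xi^{a+1}$ and $\zeta=1/(1+\xi^n)$. Define $\theta(x)\in[0,\theta_*)$ by $\tan(\theta(x)/2)=(1-\zeta)\tan(\theta_*/2)$, and put

$$u_i=x^n\rho_i(\theta(x))^b,\qquad\kappa_y(\theta)=\sum_i\rho_i(\theta(y))^{a-b}\rho_i(\theta)^b,\qquad\mu_y=-\kappa_y(\theta_*).$$

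For small $y$ we have $\mu_y>0$. Apply (3.1) to $|x|^{np}=\sum_i|u_i|^p$ and to $|x|^{np}=|x^n|^p$, and add $\mu_y$ times the second result to the first:

$$(1+\mu_y)\Delta_y|x|^{np}=\sum_iB_p\big(u_i(x),u_i(y)\big)+\mu_yB_p(x^n,y^n)+p|y|^{n(p-1)}\Delta_yk_y ,$$

where $k_y=x^n\big(\kappa_y(\theta(x))-\kappa_y(\theta_*)\big)$.

We can write $k_y=x^n\zeta R_y(\zeta)$, where $R_y$ varies continuously in a finite-dimensional space of rational functions without poles on $[0,1]$. By (3.3), $R_0>0$ on $[0,1]$. For small $y$, the function $k_y$ is therefore a convex combination of finitely many fixed functions $x^n\zeta R(\zeta)$ with $R>0$ on $[0,1]$. These have order $n$ at 0 and degree $an>a+1$ in $\xi$, so they factor by Lemma 3.3. ∎

**Theorem 3.5** *The set $\mathcal E_\alpha(\mathbb R)$ is $P$-representable if and only if $\alpha\in\langle P\rangle$. The set $\mathcal E_\alpha([-1,1])$ is $P$-representable if and only if $\alpha\in\langle P\cup\{2\}\rangle$ and $N(P)\le N(\alpha)$.*

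*Proof.* Necessity follows from Lemma 3.2 and Theorem 3.1 (i). For sufficiency, note that $|u|^{\beta\beta'}\le t$ holds if and only if $|u|^\beta\le v$ and $|v|^{\beta'}\le t$ for some $v$. So in both settings, representable exponents are closed under products. This proves the first statement.

For the second, let $\alpha=2^j\beta$ with $j\ge1$ and $\beta\in\langle P\rangle$. If $N(P)=1$, then $\mathcal E_2([-1,1])$ is representable and we are done. Otherwise all numerators in $P$ are even, and it suffices to treat two cases.

♦ $\alpha=2^j$, with $N(p)\le2^j$ for some $p=a/b\in P$. Then $x^\alpha$ factors by Lemma 3.3, applied with $m=a/N(p)$.

♦ $\alpha=2^jp$ with $p\in P$. Then $|x|^\alpha$ factors by Lemma 3.4.

In both cases, Lemma 2.2 gives representability near the origin. As $N(p)\le N(\alpha)$, Theorem 3.1 (i) and symmetry give it near all other boundary points. Lemma 2.3 concludes. ∎

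### 3.4 Rewriting the approximations of geometric optimization

**Theorem 3.6** *For $n\ge2$, the ball $\mathcal B^n_\alpha$ is $P$-representable if and only if $\alpha\in\langle P\cup\{2\}\rangle$.*

*Proof.* For necessity, apply Lemma 3.2 to $\{(u,t):|u|^\alpha+|1-t|^\alpha\le1\}$.

Conversely, let $\alpha=2^j\beta$ with $\beta\in\langle P\rangle$. Then $u\in\mathcal B^n_\alpha$ if and only if some $v\in\mathcal B_{2^j}^n$ satisfies $|u_i|^\beta\le v_i$ for all $i$. So it suffices to represent $\mathcal B_{2^j}^n$. For $j=0$ it is a polytope and for $j=1$ a Euclidean ball.

For $j\ge2$, we modify repeated squaring so that it uses only Euclidean balls. Take variables $z_{i,h}$ for $1\le i\le n$ and $1\le h\le j$. Put $q_{i,h}=z_{i,h}^2-z_{i,h+1}$ for $h<j$, and define

$$Q_{i,j}=Q=\sum_lz_{l,j}^2-1,\qquad Q_{i,h}=q_{i,h}+\frac1{2n}Q_{i,h+1}\quad(h<j).$$

Each $Q_{i,h}$ is negative at 0 and is a strictly convex quadratic in the variables it contains. So each constraint $Q_{i,h}\le0$ defines an affine preimage of a Euclidean ball, and their intersection $Z$ is $P$-representable.

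We claim that $Z$ projects onto $\mathcal B^n_{2^j}$ in the variables $z_{i,1}$. Every point $v$ of that ball lifts to $z_{i,h}=v_i^{2^{h-1}}$. For the other inclusion, let $\|y\|_{2^j}=1$ and let $(y_{i,h})$ be the lift of $y$. Put $\lambda_{i,j}=1$ and $\lambda_{i,h}=2y_{i,h+1}\lambda_{i,h+1}$. Since $0\le\lambda_{i,h}\le2\lambda_{i,h+1}$, the convex function

$$Q+\sum_i\sum_{h<j}\lambda_{i,h}q_{i,h}$$

is a nonnegative combination of the $Q_{i,h}$, hence nonpositive on $Z$. It vanishes at the lift of $y$. Its partial derivatives there are $2^jy_i^{2^j-1}$ with respect to $z_{i,1}$, and zero with respect to the other variables. So $Z$ satisfies $\sum_iy_i^{2^j-1}(z_{i,1}-y_i)\le0$, and these inequalities define the ball. ∎

For $\alpha>|I_k|$, a constraint $(PG_\alpha)$ defines an affine preimage of $\mathcal B_\alpha^{|I_k|}$. It defines an affine copy of that ball when the $v_i$ form a coordinate system. For $\alpha\le|I_k|$, it defines a polyhedron. Theorems 3.6 and 3.1 (ii) therefore answer our opening question.

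**Corollary 3.7** *Let $\alpha>2$ be rational.*

*(i) The feasible sets of all problems $(PG_\alpha)$ are $P$-representable if and only if $\alpha\in\langle P\cup\{2\}\rangle$.*

*(ii) Their intersections with all polytopes on which every $v_i<\alpha$ are $P$-representable if and only if $N(P)=1$ or $N(\alpha)\ge2$.*

For convex quadratic constraints, the first condition says that $\alpha$ is a power of two. The second says that the numerator of $\alpha$ is even.

## 4 Concluding remarks

Near simple round points, the modelling power of a rational exponent depends only on the number of factors 2 in its numerator. The resulting classes form an infinite decreasing chain, headed by the exponents with odd numerator. By Theorem 3.1, arcs of $u^3,u^2,u^4,u^8,\dots$ show that every inclusion is strict. Once terms may vanish or become unbounded, the multiplicative structure of the exponents matters as well.

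Our results have three limits.

♦ The constructions prove existence. They give no bound on the number of auxiliary variables or on the size of the real coefficients.

♦ For even numerators, we have shown that $(*)$ is necessary at every round point, but that it is sufficient only at simple ones.

♦ All exponents are rational. Irrational exponents in $P$ lead outside semialgebraic geometry, on which our proofs rely.

## References

- [BCR98] J. Bochnak, M. Coste, and M.-F. Roy, *Real algebraic geometry*, Springer, Berlin, 1998.
- [Bec82] E. Becker, *The real holomorphy ring and sums of 2n-th powers*, Lecture Notes in Mathematics 959, Springer, 1982, pp. 139–181.
- [BM23] V. Blanco and M. Martínez-Antón, *On minimal extended representations of generalized power cones*, arXiv:2311.10470, 2023.
- [BTN01] A. Ben-Tal and A. Nemirovski, *Lectures on modern convex optimization*, SIAM, Philadelphia, 2001.
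- [DP19] A. Del Pia and J. Poskin, *Characterizations of mixed binary convex quadratic representable sets*, Mathematical Programming **177** (2019).
- [EP05] A. J. Engler and A. Prestel, *Valued fields*, Springer, Berlin, 2005.
- [Gli00] F. Glineur, *Approximating geometric optimization with $l_p$-norm optimization*, IMAGE Technical Report 0008, Faculté Polytechnique de Mons, 2000.
- [GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research **38** (2013), 248–264.
- [Hir64] H. Hironaka, *Resolution of singularities of an algebraic variety over a field of characteristic zero I, II*, Annals of Mathematics **79** (1964), 109–326.
- [HN09] J. W. Helton and J. Nie, *Sufficient and necessary conditions for semidefinite representability of convex hulls and sets*, SIAM Journal on Optimization **20** (2009), 759–791.
- [Mar08] M. Marshall, *Positive polynomials and sums of squares*, American Mathematical Society, Providence, 2008.
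- [Nie14] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Mathematical Programming **146** (2014), 97–121.
- [Rez95] B. Reznick, *Uniform denominators in Hilbert's seventeenth problem*, Mathematische Zeitschrift **220** (1995), 75–97.
- [Sch21] C. Scheiderer, *Second-order cone representation for convex sets in the plane*, SIAM Journal on Applied Algebra and Geometry **5** (2021), 114–139.
- [Sch25] C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121, 2025.
- [Schm91] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Mathematische Annalen **289** (1991), 203–206.
- [Ter85] T. Terlaky, *On $l_p$ programming*, European Journal of Operational Research **22** (1985), 70–100.
- [WP94] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization **31** (1994), 1–12.
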